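\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Tangent subgradients on arbitrary closed sets]
{Tangent subgradients, Moreau decomposition on arbitrary closed sets, and reflexivity}
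\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subgradient relative to a set is required to be dual to a norm tangent vector of that set. We prove that such subgradients exist without any regularity of the set or the function. After a generic linear perturbation, every lower semicontinuous function on a suitably normed reflexive space has, in any prescribed portion of its graph, a Fr\'echet subgradient of almost least norm whose dual vector is an exact two-sided direction of steepest slope. Consequently, on every closed set the relative limiting subdifferential is nonempty exactly where the Mordukhovich subdifferential of the restricted function is. Moreau's decomposition extends from convex cones to all closed sets: a generic functional is the sum of a Fr\'echet normal and the dual of a tangent vector orthogonal to it. Weak tangency to a closed set at all points forces norm tangency at densely many points. Each of these three consequences fails in every nonreflexive space. We also obtain a mean value inequality and an exact formula for the covering bound under arbitrary closed constraints. A planar example shows that the perturbation cannot be omitted.
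\end{abstract}

\maketitle

\section{Introduction}

Constrained problems are usually brought into nonsmooth analysis by extending the objective $f$ by $+\infty$ outside the constraint set $\Omega$. The subgradients of the extended function $f_\Omega$ then mix the variation of $f$ along $\Omega$ with the normals to $\Omega$. For a smooth function on a manifold in Hilbert space the two are easily separated, since exactly one subgradient is tangent to $\Omega$. It is the Riemannian gradient, it has least norm, and it gives the direction of steepest slope. For a closed convex cone, the separation of tangent and normal parts is Moreau's decomposition \cite{Moreau}, which has been extended to reflexive spaces in the convex setting; see \cite{CR} and the references there.

Several recent theories of differentiation relative to a set rest on this separation. The authors of \cite{MLYY,YMLY} project normals onto the tangent cone $T(x,\Omega)$ and characterize Lipschitzian stability relative to convex sets and smooth manifolds. The authors of \cite{MWY,QTY} keep only those normals that point along $\Omega$. In this spirit, Thinh, Chuong and Qin \cite{TCQ} introduced, in a reflexive space with duality mapping $J$, the relative subdifferentials
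\[
\hp^{\epsilon}_\Omega f(x)=\hp_\epsilon f_\Omega(x)\cap J(T(x,\Omega))
\]
and their limiting version $\partial_\Omega f(x)$. They studied optimality conditions and sum rules on convex sets, and mean value theorems on segments.

The definition makes sense for every closed set, and the first question it raises is whether the intersection contains anything. If $\Omega$ is convex, every secant is a tangent, so the usual penalization arguments produce elements of it. For a general closed set these arguments produce only secants. In infinite dimensions there is a second difficulty: normalized secants need not have norm cluster points. This is why the tangential theory of closed sets in reflexive spaces uses \emph{weak} tangents and weak directional derivatives \cite{BS,CL}. Optimal descent directions are known to exist in reflexive spaces for Clarke-type directional derivatives \cite{MS}, but there the derivative is convex in the direction and weak compactness suffices.

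Nonemptiness of $\partial_\Omega f(\bar x)$ for Lipschitz $f$ and locally closed $\Omega$ is asserted in \cite[Theorem~3.1]{TCQ}. When the Lipschitz modulus is positive, the argument given there uses the converse of \cite[Lemma~3.1(ii)]{TCQ} to produce elements of $\hp^{0}_\Omega f(x_k)$ with $x_k\to\bar x$. Example~\ref{ex} below shows that such elements need not exist, even for a compact subset of the plane. A different argument is therefore needed already in finite dimensions.

In this paper we settle the existence question for all closed sets and all lower semicontinuous functions. We work, as in \cite{MWY,TCQ}, in a reflexive space $X$ such that $X$ and $X^*$ are locally uniformly convex. Our main result, Theorem~\ref{main}, says that for a residual set of $q\in X^*$ the function $f_\Omega-q$ has, in any prescribed portion of its graph, a Fr\'echet subgradient $Ju$ of almost least norm such that
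\[
\pm(u,\|u\|^2)\ \text{ are norm tangent vectors to the graph.}
\]
Thus the three properties of the Riemannian gradient recalled above hold together at suitable points of arbitrary data. The theorem has the following consequences.
\begin{itemize}
\item The set $\partial_\Omega f(x)$ is nonempty if and only if the Mordukhovich subdifferential $\partial f_\Omega(x)$ is nonempty (Theorem~\ref{rel}).
\item Given any portion of a closed set $\Omega$, a generic $q\in X^*$ can be written at some point $x$ of this portion as
\[
q=Ju+n,\qquad \pm u\in T(x,\Omega),\quad n\in\hN(x,\Omega),\quad \la n,u\ra=0
\]
(Theorem~\ref{moreau}). To our knowledge this is new even in $\R^n$.
\item If $\Omega$ has at every point a weak tangent in a fixed bounded convex set $K$, then it has norm tangents arbitrarily close to $K$ at densely many points (Corollary~\ref{strong}).
\end{itemize}
All three statements fail in every nonreflexive Banach space, whatever its norm (Theorem~\ref{char}). So reflexivity is exactly the condition under which relative subgradients exist on all closed sets.

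The use of generic linear perturbations goes back to Stegall \cite{Stegall}. The overall plan of our proof is inspired by Preiss's differentiability theorem \cite{Preiss}: one chooses almost extremal objects successively, while retaining estimates at all earlier scales. Preiss differentiates along line segments, which a closed set need not contain. We use instead classes of points that are invariant under steps of almost steepest descent, and we make the directions of these steps converge by applying Lau's nearest point theorem \cite{Lau} to sets of subgradients.

Section~2 collects notation and known tools. Section~3 contains the main theorem and the planar example. Section~4 derives the three consequences and the characterization of reflexivity. Section~5 treats mean value inequalities and metric regularity, and Section~6 concludes.

\section{Preliminaries and Variational Tools}

All spaces are real Banach spaces. Products carry the $\ell_2$-sum norm unless another is specified, and $\B(x,r)$ is a closed ball. We write $d(q,S)$ for the distance from $q$ to $S$, with $d(q,\emptyset)=\infty$. A set is \emph{residual} if its complement is meager. The duality mapping is
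\[
J(x):=\{x^*\in X^*\mid \la x^*,x\ra=\|x\|^2=\|x^*\|^2\}.
\]
Except in Corollary~\ref{strong} and Theorem~\ref{char}, we assume that
\begin{equation}\label{R}\tag{R}
X \text{ is reflexive, and } X \text{ and } X^* \text{ are locally uniformly convex.}
\end{equation}
Then $J:X\to X^*$ is a single-valued homogeneous homeomorphism for the norm topologies, and the norm has Fr\'echet derivative $Jx/\|x\|$ at $x\ne0$. On every reflexive space, the norms satisfying \eqref{R} are dense among the equivalent norms for uniform convergence on bounded sets. This follows from Troyanski's theorem and Asplund averaging; see \cite[Section~II.4 and Chapter~VII]{DGZ}.

\begin{defi}
Let $x\in\Omega\subset X$ and $\epsilon\ge0$. The \emph{tangent cone} $T(x,\Omega)$ consists of the norm limits of sequences $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\to0^+$. The weak limits of such sequences are the \emph{weak tangents}. The set of \emph{$\epsilon$-normals} is
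\[
\hN_\epsilon(x,\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{\Omega\ni y\to x}\frac{\la x^*,y-x\ra}{\|y-x\|}\le\epsilon\Big\},
\]
and $\hN:=\hN_0$ is the Fr\'echet normal cone. Every functional within $\epsilon$ of a Fr\'echet normal is an $\epsilon$-normal.
\end{defi}

Let $g:X\to\R\cup\{\infty\}$ be proper and lower semicontinuous (lsc). We give $\dom g$ the metric
\[
d_g(x,y):=\|x-y\|+|g(x)-g(y)|
\]
and call its open sets \emph{$g$-open}. For $q\in X^*$ we put $g_q:=g-\la q,\cdot\ra$. For $x\in\dom g$, let
\[
\hp_\epsilon g(x):=\{x^*\mid (x^*,-1)\in\hN_\epsilon((x,g(x)),\epi g)\}.
\]
The set $\hp g(x):=\hp_0g(x)$ is the Fr\'echet subdifferential. It consists of those $x^*$ for which $g(y)\ge g(x)+\la x^*,y-x\ra-o(\|y-x\|)$. We write $\hp g(D):=\bigcup_{x\in D}\hp g(x)$. The Mordukhovich subdifferential $\partial g(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hp_{\epsilon_k}g(x_k)$ with $\epsilon_k\downarrow0$ and $d_g(x_k,x)\to0$. The \emph{slope} of $g$ is
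\[
|\nabla g|(x):=\limsup_{y\to x}\frac{(g(x)-g(y))^+}{\|y-x\|}.
\]
We have $|\nabla g|(x)\le d(0,\hp g(x))$, and $|\nabla g|(x)=0$ if and only if $0\in\hp g(x)$.

\begin{defi}[{\cite[Definition~3.1]{TCQ}}]
Let $f_\Omega$ equal $f$ on $\Omega$ and $\infty$ elsewhere. For $x\in\dom f_\Omega$, put
\[
\hp^\epsilon_\Omega f(x):=\hp_\epsilon f_\Omega(x)\cap J(T(x,\Omega)),\qquad \hp_\Omega f(x):=\hp^0_\Omega f(x).
\]
The \emph{relative limiting subdifferential} $\partial_\Omega f(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hp^{\epsilon_k}_\Omega f(x_k)$ with $\epsilon_k\downarrow0$ and $d_{f_\Omega}(x_k,x)\to0$. In particular, $\partial_\Omega f(x)\subset\partial f_\Omega(x)$.
\end{defi}

Besides Ekeland's principle, we use the following known results, all valid under \eqref{R}.
\begin{itemize}
\item[(F1)] \emph{Smooth variational principle} \cite[Theorem~I.2.3]{DGZ}. If $h$ is proper, lsc and bounded below, and $\eta>0$, then there is a Fr\'echet differentiable $\phi:X\to\R$ with $|\phi|\le\eta$ and $\|\phi'\|\le\eta$ such that $h+\phi$ attains its minimum.
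\item[(F2)] The points where $\hp g$ is nonempty are $d_g$-dense in $\dom g$. Every element of $\partial g(x)$ is a weak limit of some $x_k^*\in\hp g(x_k)$ with $d_g(x_k,x)\to0$ \cite[Corollary~2.29 and Theorem~2.34]{Mor}.
\item[(F3)] \emph{Lau's theorem} \cite{Lau}. If $S\subset X^*$ is nonempty and closed, then the points having a nearest point in $S$ are dense in $X^*$.
\item[(F4)] \emph{Banach--Mazur game} \cite[Theorem~8.33]{Kechris}. Two players alternately choose nonempty open sets $G_1\supset W_1\supset G_2\supset W_2\supset\cdots$ in a topological space $O$. If the second player has a strategy ensuring $\bigcap_kW_k\subset A$, then $O\setminus A$ is meager in $O$.
\end{itemize}

We also need two standard consequences of local uniform convexity.

\begin{lem}\label{lur}
{\rm (i)} For $p\in X^*$ and $\gamma>0$ there is $\tau>0$ such that $\big\|\|p\|Je-p\big\|\le\gamma$ whenever $\|e\|=1$ and $\la p,e\ra\ge\|p\|-\tau$.

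{\rm (ii)} Let $S\subset X^*$ be nonempty, and let $W\subset X^*$ be nonempty and open. There are $\bar q\in W$ and $p\in X^*$ such that every sequence $v_j\in S$ with $\|v_j-\bar q\|\to d(\bar q,S)$ converges to $p$.
\end{lem}

\begin{proof}
(i) We may assume $p\ne0$. Put $e_0:=J^{-1}p/\|p\|$. If $\|e_j\|=1$ and $\la p,e_j\ra\to\|p\|$, then $\|e_j+e_0\|\to2$. Hence $e_j\to e_0$ and $\|p\|Je_j\to p$.

(ii) If $W$ meets $\overline S$, take $\bar q=p\in W\cap\overline S$. Otherwise, (F3) gives $q_0\in W$ with a nearest point $p\in\overline S$. Choose $\bar q\in W$ strictly between $q_0$ and $p$. Then $m:=\|p-\bar q\|=d(\bar q,S)$. If $v_j\in S$ and $\|v_j-\bar q\|\to m$, choose unit vectors $z_j\in X$ with
\[
\la v_j-q_0,z_j\ra=\|v_j-q_0\|\ge m+\|\bar q-q_0\|.
\]
Then $\la v_j-\bar q,z_j\ra\to m$ and $\la\bar q-q_0,z_j\ra\to\|\bar q-q_0\|$. Since $p-\bar q$ is a positive multiple of $\bar q-q_0$, we get $\|(v_j-\bar q)+(p-\bar q)\|\to2m$. Therefore $v_j\to p$.
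\end{proof}

\section{Tangent Subgradients and Their Generic Existence}

This section contains the main theorem. It concerns a notion that is stronger than membership in $\hp_\Omega f(x)$ and depends only on the function $f_\Omega$.

\begin{defi}[Tangent subgradients]
A functional $x^*\in\hp g(x)$ is a \emph{tangent subgradient} of $g$ at $x$ if $u:=J^{-1}x^*$ satisfies
\[
\pm(u,\|u\|^2)\in T((x,g(x)),\gph g).
\]
\end{defi}

\begin{remark}\label{rem}
If $x^*$ is a tangent subgradient, then $|\nabla g|(x)\ge\|u\|=\|x^*\|\ge|\nabla g|(x)$. So $x^*$ is the element of least norm of $\hp g(x)$, and if $u\neq 0$ the slope is attained in the direction $-u$. If $g=f_\Omega$, then $\pm u\in T(x,\Omega)$, and hence $x^*\in\hp_\Omega f(x)$.
\end{remark}

\begin{thm}[Generic existence of tangent subgradients]\label{main}
Let $g:X\to\R\cup\{\infty\}$ be proper and lsc, and let $U\subset\dom g$ be nonempty and $g$-open. There is a residual set $Q\subset X^*$ such that, for every $q\in Q$ and every $\sigma>d(q,\hp g(U))$, the function $g_q$ has a tangent subgradient of norm less than $\sigma$ at some point of $U$.
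\end{thm}

The distance in the statement is finite by (F2). If $X$ is separable, then $(\dom g,d_g)$ has a countable base, so one residual set serves for all $U$.

The proof requires three lemmas. The first provides steps of almost steepest descent that end at points of subdifferentiability.

\begin{lem}\label{descent}
Let $h$ be proper and lsc, and let $0<s:=|\nabla h|(x)<\infty$. There are $x_j\to x$, $x_j\ne x$, and $\eta_j\to0$ such that, with $t_j:=\|x-x_j\|$ and $e_j:=(x-x_j)/t_j$,
\begin{itemize}
\item[(D1)] $(h(x)-h(x_j))/t_j\to s$;
\item[(D2)] $h(y)+s\|y-x\|\ge h(x_j)+st_j-\eta_j\|y-x_j\|$ for all $y\in\B(x_j,t_j)$;
\item[(D3)] $\|w_j-sJe_j\|\le\eta_j$ for some $w_j\in\hp h(x_j)$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\psi(y):=h(y)-h(x)+s\|y-x\|$. By the definition of the slope, there are $y_j\to x$ with $\tau_j:=\|y_j-x\|>0$, and $\beta_j\to0^+$, such that
\[
\psi(y_j)\le\beta_j^2\tau_j\qquad\text{and}\qquad\psi\ge-\beta_j^2\tau_j\ \text{ on }\B(x,4\tau_j).
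\]
The function $\pi_j(y):=(\beta_j/\tau_j)(\|y-x\|-\tau_j)^2$ is $6\beta_j$-Lipschitz on this ball. By (F1), there is a Fr\'echet differentiable $\phi_j$ with $|\phi_j|\le\beta_j^2\tau_j$ and $\|\phi_j'\|\le\beta_j$ such that $\psi+\pi_j+\phi_j$ attains its minimum over the ball at a point $x_j$. Comparison with $y_j$ gives $\psi(x_j)+\pi_j(x_j)\le3\beta_j^2\tau_j$. Hence
\[
|\psi(x_j)|\le3\beta_j^2\tau_j,\qquad|t_j-\tau_j|\le2\sqrt{\beta_j}\,\tau_j.
\]
After discarding finitely many terms, we have $0<t_j<2\tau_j$, and (D1) follows. Moreover $\B(x_j,t_j)\subset\B(x,4\tau_j)$, so minimality gives (D2) with $\eta_j:=7\beta_j$. It also gives (D3) with $w_j:=sJe_j-(\pi_j+\phi_j)'(x_j)$.
\end{proof}

Any sequence $(x_j)$ with the properties in Lemma~\ref{descent} will be called a \emph{descent sequence} of $h$ at $x$. The term is used only when $0<|\nabla h|(x)<\infty$. By (D1), a descent sequence converges to $x$ in the metric $d_h$.

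Estimate (D2) holds on balls whose radii tend to zero. The next lemma gives an estimate on balls of a \emph{fixed} radius, provided that a subgradient at $x$ almost realizes the slope.

\begin{lem}\label{uniform}
For $p\in X^*$ and $\gamma>0$ there is $\delta\in(0,\gamma)$ with the following property. Let $h$ be proper and lsc, and let $(x_j)$ be a descent sequence of $h$ at a point $x$ where
\[
d(p,\hp h(x))<\delta,\qquad|\nabla h|(x)>\|p\|-\delta.
\]
Then there is $\rho>0$ such that, for all large $j$,
\begin{equation}\label{eq:uniform}
h(y)\ge h(x_j)+\la p,y-x_j\ra-\gamma\|y-x_j\|\qquad\text{for all }y\in\B(x_j,\rho).
\end{equation}
\end{lem}

\begin{proof}
Take $\tau$ from Lemma~\ref{lur}(i) for $p$ and $\gamma/4$. Choose $\theta\in(0,1/2]$ with $2\theta\|p\|\le\tau/2$. Then choose $\delta>0$ with $\delta\le\tau/4$ and $\delta(1+2/\theta)\le\gamma$. In particular, $\delta\le\gamma/5$.

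Let $h$, $x$ and $(x_j)$ be as stated. The slope $s$ satisfies $|s-\|p\||<\delta$, and there is $\rho>0$ such that
\begin{equation}\label{eq:atx}
h(y)\ge h(x)+\la p,y-x\ra-\delta\|y-x\|\qquad\text{for }y\in\B(x,2\rho).
\end{equation}
Let $j$ be so large that $t_j\le\rho$, $\eta_j\le\gamma/2$ and
\begin{equation}\label{eq:drop}
h(x)-h(x_j)\ge(\|p\|-\delta)t_j.
\end{equation}
Taking $y=x_j$ in \eqref{eq:atx} gives $\la p,e_j\ra\ge\|p\|-2\delta$. Now fix $y\in\B(x_j,\rho)$.

Suppose first that $\|y-x_j\|\ge\theta t_j$. By \eqref{eq:atx} and \eqref{eq:drop},
\begin{align*}
h(y)-h(x_j)-\la p,y-x_j\ra
&\ge h(x)-h(x_j)-t_j\la p,e_j\ra-\delta\|y-x\|\\
&\ge-2\delta t_j-\delta\|y-x_j\|\ \ge\ -\gamma\|y-x_j\|.
\end{align*}

Suppose next that $\|y-x_j\|<\theta t_j$. The unit vector $e:=(x-y)/\|x-y\|$ satisfies $\|e-e_j\|\le2\theta$, so $\la p,e\ra\ge\|p\|-\tau$. Hence $\|sJe-p\|\le\delta+\gamma/4\le\gamma/2$. Since $\|x-y\|=\la Je,x-y\ra$ and $t_j\ge\la Je,x-x_j\ra$, property (D2) yields
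\[
h(y)-h(x_j)\ge\la sJe,y-x_j\ra-\eta_j\|y-x_j\|\ge\la p,y-x_j\ra-\gamma\|y-x_j\|.\qedhere
\]
\end{proof}

Fix now a proper lsc function $g$. For $p\in X^*$ and $\gamma,\rho>0$, let $E(p,\gamma,\rho)$ be the set of $x\in\dom g$ for which there are $\gamma'\in(0,\gamma)$ and $\rho'>\rho$ with
\begin{equation}\label{eq:E}
g(y)\ge g(x)+\la p,y-x\ra-\gamma'\|y-x\|\qquad\text{for all }y\in\B(x,\rho').
\end{equation}
Inequalities of this type survive passage to a limit in $x$. The sets $E(p,\gamma,\rho)$ need not be $g$-open, however, and the following invariance property will replace openness.

\begin{defi}
Let $D\subset\dom g$, let $W\subset X^*$ be nonempty and open, and let $R>0$. The triple $(D,W,R)$ is \emph{admissible} if, for every $q\in W$,
\begin{itemize}
\item[(A1)] the set $D[q]:=\{x\in D\mid d(q,\hp g(x))<R\}$ is nonempty;
\item[(A2)] every descent sequence of $g_q$ at a point of $D[q]$ lies eventually in $D$.
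\end{itemize}
\end{defi}

Let $(D,W,R)$ be admissible, $q\in W$ and $x\in D[q]$. Then $s:=|\nabla g_q|(x)<R$. If $s>0$, the subgradients $w_j\in\hp g_q(x_j)$ in (D3) satisfy $\|w_j\|\to s$. Hence descent sequences of $g_q$ at $x$ lie eventually in $D[q]$, and
\begin{equation}\label{eq:slope}
|\nabla g_q|(x)\ge d(q,\hp g(D)).
\end{equation}
This inequality also holds when $s=0$, because then $q\in\hp g(x)$.

Admissibility is preserved when $W$ is replaced by a nonempty open subset. It is also preserved by \emph{localization}: if $x\in D[q]$ and $V$ is a $g$-open neighborhood of $x$, then $(D\cap V,W',R)$ is admissible for every sufficiently small open neighborhood $W'$ of $q$. The main step is that it survives intersection with a suitable set $E(p,\gamma,\rho)$.

\begin{lem}\label{refine}
Let $(D,W,R)$ be admissible and $\gamma>0$. There are $p\in X^*$, $\rho>0$ and an admissible triple $(D',W',R')$ with
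\[
D'=D\cap E(p,\gamma,\rho),\qquad W'\subset W,\qquad R'\le R,
\]
such that
\begin{equation}\label{eq:small}
v\in\hp g(D'),\quad q\in W',\quad\|v-q\|<R'\quad\Longrightarrow\quad\|v-p\|\le\gamma.
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lur}(ii) to $S:=\hp g(D)$ and $W$, obtaining $\bar q$ and $p$. By (A1), $m:=\|p-\bar q\|=d(\bar q,S)<R$. Let $\delta<\gamma/4$ be given by Lemma~\ref{uniform} for $p-\bar q$ and $\gamma/4$. Choose $\tau\in(0,\delta)$ such that $m+\tau\le R$, $\B(\bar q,\tau)\subset W$, and
\begin{equation}\label{eq:wellposed}
v\in S,\quad\|v-\bar q\|<m+2\tau\quad\Longrightarrow\quad\|v-p\|<\delta/2.
\end{equation}
Let $R':=m+\tau$, and let $W'$ be the open ball with center $\bar q$ and radius $\tau/2$. Pick $a\in D$ and $v_0\in\hp g(a)$ with $\|v_0-\bar q\|<m+\tau/2$. By \eqref{eq:wellposed}, $\|v_0-p\|<\gamma$, so $a\in E(p,\gamma,\rho)$ for some $\rho>0$. Define $D'$ with this $\rho$. Then (A1) holds for the new triple because of the point $a$, and \eqref{eq:small} follows from \eqref{eq:wellposed}.

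To check (A2), let $q\in W'$, $x\in D'$ and $v\in\hp g(x)$ with $\|v-q\|<R'$. Let $(x_j)$ be a descent sequence of $g_q$ at $x$. It lies eventually in $D$, because the old triple is admissible. By \eqref{eq:wellposed}, and by \eqref{eq:slope} for the old triple,
\[
\|(v-q)-(p-\bar q)\|<\delta,\qquad|\nabla g_q|(x)\ge d(q,S)>\|p-\bar q\|-\delta.
\]
Thus Lemma~\ref{uniform} applies to $h=g_q$. Since $\|q-\bar q\|<\gamma/4$, it gives $\rho_0>0$ such that, for large $j$,
\[
g(y)\ge g(x_j)+\la p,y-x_j\ra-\tfrac\gamma2\|y-x_j\|\qquad\text{if }\|y-x_j\|\le\rho_0.
\]
For larger distances we use that $x\in E(p,\gamma,\rho)$. Take $\gamma'$ and $\rho'$ as in \eqref{eq:E}, and put
\[
\alpha_j:=|g(x_j)-g(x)|+(\|p\|+\gamma')\|x_j-x\|\to0.
\]
If $j$ is large and $\rho_0\le\|y-x_j\|\le(\rho+\rho')/2$, then $y\in\B(x,\rho')$, and \eqref{eq:E} gives
\[
g(y)\ge g(x_j)+\la p,y-x_j\ra-(\gamma'+\alpha_j/\rho_0)\|y-x_j\|.
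\]
The two estimates show that $x_j\in E(p,\gamma,\rho)$ for all large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $R>0$, let $O_R:=\{q\mid d(q,\hp g(U))<R\}$, a nonempty open set. Let $Q_R$ be the set of $q$ for which $g_q$ has a tangent subgradient of norm at most $R$ at a point of $U$. It suffices to show that $O_R\setminus Q_R$ is meager, since we can then take for $Q$ the complement of the union of these sets over rational $R$. We describe a winning strategy for the second player in the game (F4) on $O_R$.

\emph{Step 1: Initialization.} Let $G_1$ be the first move. Choose $q_0\in G_1$ and $b_0\in U$ with $d(q_0,\hp g(b_0))<R$. Choose $r_0>0$ so that the closed $d_g$-ball with center $b_0$ and radius $r_0$ lies in $U$, and let $D_0$ be the corresponding open ball. With $R_0:=R$ and a small open neighborhood $W_0\subset G_1$ of $q_0$, the triple $(D_0,W_0,R_0)$ is admissible. We replace $G_1$ by $W_0$.

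\emph{Step 2: The $k$-th move.} Suppose that $(D_{k-1},W_{k-1},R_{k-1})$ is admissible and that $G_k\subset W_{k-1}$ has been played. Apply Lemma~\ref{refine} to $(D_{k-1},G_k,R_{k-1})$ with $\gamma=1/k$. This gives $p_k$, $\rho_k$ and an admissible triple $(D_k',W_k',R_k)$. Fix $q_k\in W_k'$.

We choose points $a_k,b_k,c_k\in D_k'[q_k]$ and numbers $\lambda_k,\mu_k\in(0,1/k]$ so that $u_k:=(a_k-b_k)/\lambda_k$ satisfies
\begin{equation}\label{eq:step}
\|Ju_k-(p_k-q_k)\|\le\frac2k,\qquad
\Big|\frac{g_{q_k}(a_k)-g_{q_k}(b_k)}{\lambda_k}-\|u_k\|^2\Big|\le\frac1k,
\end{equation}
and so that the same holds with $(b_k,c_k,\mu_k)$ in place of $(a_k,b_k,\lambda_k)$.

If $q_k\in\hp g(b)$ for some $b\in D_k'$, take $a_k=b_k=c_k=b$ and $\lambda_k=\mu_k=1/k$. This works because $\|p_k-q_k\|\le1/k$ by \eqref{eq:small}.

Otherwise, $g_{q_k}$ has positive finite slope at every point of $D_k'[q_k]$. Take any $a_k$ in this set, with slope $s$, and a descent sequence $(x_j)$ of $g_{q_k}$ at $a_k$. For large $j$ we have $x_j\in D_k'[q_k]$ and $\|w_j\|<R_k$, so $\|w_j+q_k-p_k\|\le1/k$ by \eqref{eq:small}. Put $b_k:=x_j$ and $\lambda_k:=t_j/s$, so that $u_k=se_j$. By (D1) and (D3), all requirements on $(a_k,b_k,\lambda_k)$ hold if $j$ is large. Repeating this from $b_k$ gives $c_k$ and $\mu_k$.

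Now put
\[
r_k:=\min\{\lambda_k,\mu_k\}/k,\qquad D_k:=\{x\in D_k'\mid d_g(x,b_k)<r_k\}.
\]
By localization, there is an open ball $W_k$ with center $q_k$, radius at most $1/k$ and closure in $W_k'$, such that $(D_k,W_k,R_k)$ is admissible. The second player plays $W_k$.

\emph{Step 3: The limit is a Fr\'echet subgradient.} The sets $W_k$ intersect in a single point $q$, and $q_k\to q$. Choose $v_l\in\hp g(b_l)$ with $\|v_l-q_l\|<R_l$. For $l\ge k\ge1$ we have $b_l\in D_k$, $q_l\in W_k$ and $R_l\le R_k$. So \eqref{eq:small} gives $\|v_l-p_k\|\le1/k$. Hence $v_l$ converges to some $v$ with
\[
\|v-p_k\|\le1/k,\qquad\|v-q\|\le R.
\]
Also $d_g(b_l,b_k)<r_k$ for $l\ge k\ge0$. Thus $b_l\to x$ and $g(b_l)\to\alpha$ for some $x\in X$ and $\alpha\in\R$. Since $b_l\in E(p_k,1/k,\rho_k)$ for $l\ge k$, letting $l\to\infty$ gives
\[
g(y)\ge\alpha+\la p_k,y-x\ra-\tfrac1k\|y-x\|\ge\alpha+\la v,y-x\ra-\tfrac2k\|y-x\|
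\]
whenever $\|y-x\|<\rho_k$. The choice $y=x$ and lower semicontinuity show that $g(x)=\alpha$. As $k$ is arbitrary, $v\in\hp g(x)$. Moreover,
\begin{equation}\label{eq:close}
d_g(x,b_k)\le r_k\qquad\text{for all }k\ge0,
\end{equation}
and in particular $x\in U$.

\emph{Step 4: The limit is tangent.} Put $u:=J^{-1}(v-q)$. By \eqref{eq:step} and the continuity of $J^{-1}$, we have $u_k\to u$ in norm. Since $r_k/\lambda_k\to0$, relations \eqref{eq:step} and \eqref{eq:close} give
\[
\frac{a_k-x}{\lambda_k}\to u,\qquad\frac{g(a_k)-g(x)}{\lambda_k}\to\|u\|^2+\la q,u\ra.
\]
Therefore $(u,\|u\|^2)$ is tangent to $\gph g_q$ at $(x,g_q(x))$. The same argument with $c_k$ and $\mu_k$ gives the tangent $-(u,\|u\|^2)$. So $v-q$ is a tangent subgradient of $g_q$ at $x$, and $q\in Q_R$.
\end{proof}

The perturbation in Theorem~\ref{main} is necessary, even if one asks only for an element of $\hp_\Omega f(x)$.

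\begin{exam}[\emph{Necessity of the perturbation}]\label{ex}
There are a compact connected set $\Omega$ in the Euclidean plane $\mathbb C$, containing $[0,1]$, and a Lipschitz function $f$ on $\Omega$ such that
\[
\hp_\Omega f(x)=\emptyset\qquad\text{for all }x\in\Omega\setminus\{0\}.
\]

\emph{Construction.} For $k\ge0$ put
\[
\theta_k:=\frac1{k+10},\qquad m_0=\omega_0:=1,\qquad m_{k+1}:=(1-\theta_k^2)m_k,\qquad\omega_{k+1}:=e^{i\theta_k}\omega_k.
\]
Then $8/9\le m_k\le1$, and every unit vector is a cluster point of $(\omega_k)$. The only branch of generation $0$ is $[0,1]$. A branch $I=b+[0,L]\omega_k$ of generation $k$, with base $b$, has the children
\[
I_d:=b+dL\omega_k+[0,2^{-n}L/16]\,\omega_{k+1},\qquad d=j2^{-n}\in(0,1),\quad j\text{ odd}.
\]
Let $A(I)$ be the union of $I$ and all its descendants, $K(I):=\overline{A(I)}$, and $\Omega:=K([0,1])$. Put $f(0):=0$, and let $f$ increase with slope $m_k$ along each branch of generation $k$, starting from its value at the base. Until $f$ is shown to be well defined, each point is considered together with a branch containing it.

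\emph{Estimates.} For a branch $I$ as above, write $\theta:=\theta_k$ and use the coordinates $x=b+(\xi+i\zeta)\omega_k$. We claim that, on $A(I)$,
\begin{equation}\label{eq:ex1}
0\le\xi\le L,\qquad0\le\zeta\le\xi\tan\theta,\qquad|f(x)-f(b)-m_k\xi|\le\zeta.
\end{equation}
This is clear on $I$, and we use induction on the number of generations between $I$ and $x$. Let $x\in A(I_d)$ have coordinates $(\xi',\zeta')$ with respect to $I_d$. Then
\begin{equation}\label{eq:ex2}
\xi+i\zeta=dL+w,\qquad w:=e^{i\theta}(\xi'+i\zeta'),\qquad|w|\le2^{-n}L/8,
\end{equation}
and $\theta\le\arg w\le2\theta$ if $w\ne0$. The first two claims follow because $2^{-n}\le d\le1-2^{-n}$. For the third, $\zeta'\le\xi'\tan\theta$ and $\theta\le1/10$ give
\begin{align*}
|f(x)-f(b)-m_k\xi|&\le\theta^2\xi'+(1+\theta)\zeta'\le4\theta^2\xi'+\zeta'\cos\theta\\
&\le\xi'\sin\theta+\zeta'\cos\theta=\zeta.
\end{align*}

Next, if $x,y\in A(I)$ do not descend from the same child of $I$, then
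\begin{equation}\label{eq:ex3}
\max\{\zeta(x),\zeta(y)\}\le2|x-y|.
\end{equation}
This is clear if one of the points lies on $I$. Otherwise, write their coordinates as $dL+w$ and $d'L+w'$, where $d\ne d'$ and, by symmetry, $n'\ge n$. Put $\ell:=2^{-n'}L$, so that $|d-d'|L\ge\ell$ and $|w'|\le\ell/8$. If $|w|\le\ell/2$, then $|x-y|\ge3\ell/8\ge\zeta(y)$. If $|w|>\ell/2$, then $\zeta(x)\ge4|w'|\sin\theta\ge2\zeta(y)$, and again $\zeta(y)\le|x-y|$. In both cases \eqref{eq:ex3} follows.

Applying \eqref{eq:ex1} and \eqref{eq:ex3} to the last common ancestor of two branches gives $|f(x)-f(y)|\le5|x-y|$. So $f$ is well defined and extends to a Lipschitz function on $\Omega$. All the estimates pass to the closures, and $K(I)=I\cup\bigcup_dK(I_d)$. A point of $K(I_d)$ other than its base has $\zeta>0$. Hence, by \eqref{eq:ex3} and induction on the generation, $\Omega$ coincides with $K(I)$ near every point of $K(I)\setminus\{b\}$.

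\emph{Emptiness.} Suppose that $x\in\Omega\setminus\{0\}$ and $v\in\hp f_\Omega(x)\cap T(x,\Omega)$. There are two cases.

(a) The point $x$ lies in $I\setminus\{b\}$ for some branch $I$. Write $v=(\alpha+i\beta)\omega_k$. Moving toward $b$ shows that $\alpha\ge m_k>0$. Since $v$ is tangent, \eqref{eq:ex1} shows that $x$ is not the tip of $I$ and that $\beta\ge0$. Moving toward the tip now gives $\alpha=m_k$. For each $n$, some child of length $\ell_n:=2^{-n}L/16$ has its tip $y_n$ within $17\ell_n$ of $x$. Then
\[
f(y_n)-f(x)-\la v,y_n-x\ra=\ell_n(m_{k+1}-m_k\cos\theta-\beta\sin\theta)\le-\ell_nm_k\theta^2/2,
\]
which contradicts $v\in\hp f_\Omega(x)$.

(b) For every $k$, the point $x$ lies in $K(I_k)\setminus\{b_k\}$ for a branch $I_k$ of generation $k$ with base $b_k$. Then $b_k\to x$, and \eqref{eq:ex1} gives
\[
\frac{x-b_k}{|x-b_k|}-\omega_k\to0,\qquad f(x)-f(b_k)\ge\tfrac12|x-b_k|.
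\]
Hence $\liminf_k\la v,\omega_k\ra\ge1/2$. This is impossible, because $(\omega_k)$ clusters at every unit vector.
\end{exam}

\section{Relative Subdifferentials, Moreau Decomposition and Reflexivity}

We first answer the existence question for relative subdifferentials. We then apply Theorem~\ref{main} to indicator functions and show that reflexivity is necessary.

\begin{thm}\label{rel}
Let $\Omega\subset X$ be closed, let $g:=f_\Omega$ be proper and lsc, and let $\bar x\in\dom g$. Put $\bar s:=\sup_{r>0}\inf\{|\nabla g|(x)\mid d_g(x,\bar x)<r\}$.

{\rm (i)} For every $\epsilon>0$ there are $x\in\dom g$ and $x^*\in\hp^\epsilon_\Omega f(x)$ with
\[
d_g(x,\bar x)<\epsilon,\qquad\|x^*\|\le|\nabla g|(\bar x)+\epsilon,
\]
where the slope is allowed to be infinite.

{\rm (ii)} We have
\[
\partial_\Omega f(\bar x)\ne\emptyset\iff\partial f_\Omega(\bar x)\ne\emptyset\iff\bar s<\infty.
\]
In this case, $\partial_\Omega f(\bar x)$ contains an element of norm at most $\bar s$.

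{\rm (iii)} If $\dim X<\infty$, then $d(0,\partial_\Omega f(\bar x))=d(0,\partial f_\Omega(\bar x))$.
\end{thm}

\begin{proof}
(i) Let $U:=\{x\mid d_g(x,\bar x)<\epsilon\}$ and $m:=d(0,\hp g(U))<\infty$. Then $m\le|\nabla g|(\bar x)$. This follows from (D3) if the slope is positive and finite, and is clear otherwise. By Theorem~\ref{main}, for some $q$ with $\|q\|<\epsilon$ the function $g_q$ has a tangent subgradient $x^*$ at a point $x\in U$, with $\|x^*\|<m+\epsilon$. By Remark~\ref{rem}, $x^*\in J(T(x,\Omega))$. Since $(x^*+q,-1)$ is a Fr\'echet normal to $\epi g$ at $(x,g(x))$, we also have $x^*\in\hp_\epsilon g(x)$.

(ii) The first condition implies the second by the inclusion $\partial_\Omega f\subset\partial f_\Omega$. The second implies the third by (F2), since weakly convergent sequences are bounded. If $\bar s<\infty$, apply (i) with $\epsilon=1/k$ at points that tend to $\bar x$ in $d_g$ and whose slopes tend to $\bar s$. We get $x_k^*\in\hp^{1/k}_\Omega f(x_k)$ with $d_g(x_k,\bar x)\to0$ and $\limsup_k\|x_k^*\|\le\bar s$. The limit of a weakly convergent subsequence is the required element.

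(iii) In finite dimensions, (F2) gives $\bar s\le d(0,\partial f_\Omega(\bar x))$. Now use (ii) and the inclusion above.
\end{proof}

These assertions are local, since $\Omega$ may be intersected with a small closed ball. In particular, $\partial_\Omega f(\bar x)\ne\emptyset$ whenever $\Omega$ is locally closed and $f$ is Lipschitz relative to $\Omega$ around $\bar x$. This proves the statement of \cite[Theorem~3.1]{TCQ}.

\begin{thm}[Moreau decomposition for closed sets]\label{moreau}
Let $\Omega\subset X$ be closed, and let $V$ be an open set meeting $\Omega$. For every $q$ in a residual subset of $X^*$ there are $x\in\Omega\cap V$, $u\in X$ and $n\in X^*$ such that
\begin{equation}\label{eq:moreau}
q=Ju+n,\qquad\pm u\in T(x,\Omega),\qquad n\in\hN(x,\Omega),\qquad\la n,u\ra=0.
\end{equation}
Given any $\sigma>\inf_{y\in\Omega\cap V}d(q,\hN(y,\Omega))$, one can also require $\|u\|<\sigma$.
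\end{thm}

\begin{proof}
Apply Theorem~\ref{main} to the indicator function $g$ of $\Omega$, with $U=\Omega\cap V$. A tangent subgradient of $g_q$ at $x$ has the form $n-q$ with $n\in\hN(x,\Omega)$. Put $u:=J^{-1}(q-n)$. Then $\pm u\in T(x,\Omega)$, and $\la n,u\ra=0$ because $n$ is nonpositive on $T(x,\Omega)$.
\end{proof}

When $\Omega$ is a convex cone in a Hilbert space and $0\in V$, Moreau's theorem gives \eqref{eq:moreau} with $u$ the projection of $q$ onto $\Omega$ and $x$ a small positive multiple of $u$.

The next consequence involves no duality mapping. Its hypothesis is the normal form of the tangency condition in viability theory. It holds, in particular, if $K$ contains a weak tangent to $\Omega$ at each point of $\Omega\cap V$.

\begin{cor}[From weak to norm tangency]\label{strong}
Let $X$ be reflexive, with any norm. Let $\Omega\subset X$ be closed, $V\subset X$ open, and $K\subset X$ nonempty, bounded and convex. Suppose that
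\begin{equation}\label{eq:normal}
\inf_{w\in K}\la n,w\ra\le0\qquad\text{for all }x\in\Omega\cap V\text{ and }n\in\hN(x,\Omega).
\end{equation}
Then, for every $\epsilon>0$, the points $x$ at which there is $u$ with $\pm u\in T(x,\Omega)$ and $d(u,K)<\epsilon$ are dense in $\Omega\cap V$.
\end{cor}

\begin{proof}
Since $V$ can be shrunk, it suffices to find one such point when $\Omega\cap V\ne\emptyset$. Let $M:=\sup_{w\in K}\|w\|$, and fix $\eta\in(0,1/2)$ with $(4M+2)\eta<\epsilon$. Let $B$ be the unit ball of $X\times\R$, and put
\[
C:=\co\big((K\times\{1\})\cup((-K)\times\{-1\})\big).
\]
Approximating the gauge of $C+\frac32\eta B$, we find a norm $|\cdot|$ on $X\times\R$ that satisfies \eqref{R} and whose unit ball lies between $C$ and $C+2\eta B$.

Apply Theorem~\ref{moreau} in this norm to $\Omega\times\R$ and $V\times\R$, with a functional $q$ such that $|q-(0,1)|_*<\eta$. We obtain $x\in\Omega\cap V$ and a decomposition $q=Jz+(n,0)$, where $n\in\hN(x,\Omega)$, $\pm z\in T(x,\Omega)\times\R$ and $\la q,z\ra=|z|^2$. By \eqref{eq:normal},
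\[
|z|=|q-(n,0)|_*>\sup_{w\in K}(1-\la n,w\ra)-\eta\ge1-\eta.
\]
Write $z/|z|=(u,t)$. Then $t>\la q,(u,t)\ra-\eta>1-2\eta$. On the other hand,
\[
(u,t)\in\lambda(w_1,1)-(1-\lambda)(w_2,1)+2\eta B
\]
for some $w_1,w_2\in K$ and $\lambda\in[0,1]$. The last coordinate gives $1-\lambda<2\eta$. Hence $\|u-w_1\|\le(4M+2)\eta<\epsilon$.
\end{proof}

We now show that none of these three results extends beyond reflexive spaces. The counterexample is a closed additive subgroup; for related constructions of subgroups of Banach spaces see \cite{ADG}.

\begin{thm}[Characterizations of reflexivity]\label{char}
For a Banach space $X$, the following statements are equivalent:

{\rm (i)} $X$ is reflexive;

{\rm (ii)} for some equivalent norm, $\partial_\Omega f(x)\ne\emptyset$ for every closed set $\Omega$, every $x\in\Omega$ and every Lipschitz function $f$;

{\rm (iii)} for some equivalent norm, $\bigcup_{x\in\Omega}\big(J(T(x,\Omega))+\hN(x,\Omega)\big)$ is norm dense in $X^*$ for every nonempty closed set $\Omega$;

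{\rm (iv)} the conclusion of Corollary~\ref{strong} holds for all $\Omega$, $V$ and $K$ as in that corollary.
\end{thm}

\begin{proof}
A reflexive space has an equivalent norm satisfying \eqref{R}, so (i) implies the other statements by the preceding results.

Let $X$ be nonreflexive, with an arbitrary equivalent norm, and fix $\varphi\in X^*$ with $\|\varphi\|=1$. The set $\{x\mid\varphi(x)=1,\ \|x\|\le2\}$ is weakly closed and does not contain $0$. It is not weakly compact, because it contains a translate of a ball of the nonreflexive space $\ker\varphi$. By the Kadec--Pe\l czy\'nski criterion \cite[Theorem~1.5.6]{AK}, a bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence. So there is a basic sequence $(u_k)$ with $\varphi(u_k)=1$ and $\|u_k\|\le2$. Let $Y$ be its closed span and $u_k^*\in Y^*$ its coefficient functionals. The set
\[
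\Omega:=\{x\in Y\mid u_k^*(x)\in2^{-k}\mathbb Z\ \text{ for all }k\}
\]
is a closed subgroup of $X$.

Fix $x\in\Omega$. If $x_j\in\Omega$ and $x_j\to x$, then for each $k$ we have $u_k^*(x_j-x)=0$ for all large $j$. Hence every $u_k^*$ vanishes on $T(x,\Omega)\subset Y$, and $T(x,\Omega)=\{0\}$. Moreover, $x\pm2^{-k}u_k\in\Omega$ for all $k$. This has two consequences.

First, take $f=\varphi$. The points $(x-2^{-k}u_k,\varphi(x)-2^{-k})\in\epi f_\Omega$ show that $0\notin\hp_\epsilon f_\Omega(x)$ for $\epsilon<1/3$. So $\hp^\epsilon_\Omega f$ is empty everywhere for these $\epsilon$. Thus $\partial_\Omega f$ is empty everywhere, and (ii) fails.

Second, $\la n,u_k\ra\to0$ for every $n\in\hN(x,\Omega)$. Hence $\|\varphi-n\|\ge1/2$, and (iii) fails. Also, \eqref{eq:normal} holds with $V=X$ and $K=\co\{u_k\mid k\ge1\}$, while $d(0,K)\ge1$. So (iv) fails.
\end{proof}

In particular, the Radon--Nikod\'ym property, which provides tangents to Lipschitz curves, does not suffice for Corollary~\ref{strong}.

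\section{Mean Value Inequality and Metric Regularity via Relative Subdifferentials}

The norm bound in Theorem~\ref{main} allows decrease and regularity estimates to be verified on relative subgradients alone. No convexity or regularity of $\Omega$ is assumed in this section.

\begin{thm}\label{mvi}
Let $\Omega\subset X$ be closed, let $f_\Omega$ be proper and lsc, and let $a\in\dom f_\Omega$ and $\epsilon,\sigma,r>0$.

{\rm (i)} If $f(a)-\inf_{\Omega\cap\B(a,r)}f<\sigma r$, then there are $x\in\Omega$ with $\|x-a\|<r$ and $x^*\in\hp^\epsilon_\Omega f(x)$ with $\|x^*\|<\sigma$.

{\rm (ii)} Suppose that $\|x^*\|\ge\sigma$ whenever $x^*\in\hp^\epsilon_\Omega f(x)$ and $f(x)>0$. Then $S:=\{x\in\Omega\mid f(x)\le0\}$ is nonempty, and $\sigma\,d(a,S)\le f(a)^+$.
\end{thm}

\begin{proof}
Put $g:=f_\Omega$.

(i) Choose $\sigma'<\sigma$ for which the hypothesis still holds. Ekeland's principle gives $z$ with $\|z-a\|<r$ and $|\nabla g|(z)\le\sigma'$. Apply Theorem~\ref{rel}(i) at $z$ with a sufficiently small parameter, and note that $\hp^\epsilon_\Omega f$ increases with $\epsilon$.

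(ii) Let $0<\sigma'<\sigma$. Ekeland's principle gives a point $z$ that minimizes $g^++\sigma'\|\cdot-z\|$ and satisfies $g^+(z)+\sigma'\|z-a\|\le g^+(a)$. If $g(z)>0$, then $g=g^+$ near $z$, so $|\nabla g|(z)\le\sigma'$. Theorem~\ref{rel}(i) then contradicts the hypothesis. Hence $z\in S$, and we let $\sigma'\uparrow\sigma$.
\end{proof}

Consider next the constrained system $y\in F(x)$, $x\in\Omega$, where $F:X\rightrightarrows Y$. Put $G:=\gph F\cap(\Omega\times Y)$ and fix $\bar z\in G$. The \emph{covering bound} of the system at $\bar z$ is the supremum of those $\kappa\ge0$ for which
\[
\B(y,\kappa r)\subset F(\Omega\cap\B(x,r))
\]
for all $(x,y)\in G$ near $\bar z$ and all small $r>0$. It is the reciprocal of the modulus of metric regularity. The next formula expresses it through the normals that define the $\epsilon$-contingent relative coderivative of \cite{MWY}.

\begin{thm}
Let $X$ and $Y$ satisfy \eqref{R}, and let $G$ be closed. The covering bound at $\bar z$ equals $\sup_{\epsilon>0}b(\epsilon)$, where $b(\epsilon)$ is the infimum of $\|x^*\|$ over all
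\[
(x,y)\in G\cap\B(\bar z,\epsilon),\quad(x^*,y^*)\in\hN_\epsilon((x,y),G),\quad x^*\in J(T(x,\Omega)),\quad\|y^*\|=1.
\]
\end{thm}

\begin{proof}
By \cite[Theorem~4.1]{Mor}, the covering bound equals $\sup_{\epsilon>0}a(\epsilon)$, where
\[
a(\epsilon):=\inf\{\|x^*\|\mid z\in G\cap\B(\bar z,\epsilon),\ (x^*,y^*)\in\hN(z,G),\ \|y^*\|=1\}.
\]
Both $a$ and $b$ are nonincreasing. Let $g$ be the indicator function of $G$. If $z^*\in\hN_\epsilon(z,G)$, then $|\nabla g_{z^*}|(z)\le\epsilon$. By Lemma~\ref{descent}, or trivially if this slope is zero, $z^*$ lies within $2\epsilon$ of a Fr\'echet normal to $G$ at a point of $\B(z,\epsilon)$. Hence $b(\epsilon)\ge(1-2\epsilon)a(2\epsilon)-2\epsilon$ for $\epsilon<1/2$.

It remains to show that $b(\epsilon)\le a(\epsilon/2)$. Let $z_0\in G\cap\B(\bar z,\epsilon/2)$ and $(x_0^*,y_0^*)\in\hN(z_0,G)$ with $\|y_0^*\|=1$, and let $\sigma>\|x_0^*\|$. Choose $\eta\in(0,1)$ with $\eta(1+\sigma)\le\epsilon$ and $\|x_0^*\|+\eta<\sigma$. The norm $(\|x\|^2+\eta^2\|y\|^2)^{1/2}$ on $X\times Y$ satisfies \eqref{R}. Its duality mapping is $(x,y)\mapsto(Jx,\eta^2Jy)$, and its dual norm dominates the original one.

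Apply Theorem~\ref{moreau} in this norm to $G$, to a small neighborhood of $z_0$, and to a functional $q$ within $\eta$ of $(0,y_0^*)$. Since $q$ is at distance less than $\sigma$ from $(x_0^*,y_0^*)$, we obtain $(x,y)\in G\cap\B(\bar z,\epsilon)$ and
\[
q=(Ju,\eta^2Jw)+n,\qquad\pm(u,w)\in T((x,y),G),\qquad n\in\hN((x,y),G),
\]
with $\|u\|^2+\eta^2\|w\|^2<\sigma^2$. In the original norm, $(J(-u),y_0^*)$ lies within $\eta+\eta\sigma\le\epsilon$ of $n$, so it is an $\epsilon$-normal. As $-u\in T(x,\Omega)$ and $\|u\|<\sigma$, we conclude that $b(\epsilon)<\sigma$.
\end{proof}

\section{Concluding Remarks}

We have shown that, in a reflexive space normed as in \eqref{R}, generic linear perturbations of an arbitrary lsc function have exact tangent subgradients of almost least norm. This gives the existence of relative subgradients on all closed sets, a nonconvex Moreau decomposition, and a passage from weak to norm tangency. Neither reflexivity nor the perturbation can be dropped, by Theorem~\ref{char} and Example~\ref{ex}.

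Two questions remain. We do not know whether statement (ii) of Theorem~\ref{char} holds for \emph{every} equivalent norm on a reflexive space, since our proof uses the continuity of both $J$ and $J^{-1}$. We also do not know whether, in finite dimensions, the exceptional set in Theorem~\ref{main} has Lebesgue measure zero.

\end{document}
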